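# Degree-Corrected Tensor Clustering for Sparse Multi-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layers that share a community structure can differ in overall sparsity and also in which nodes are active. We study layer clustering in a mixture of block models in which each of $N$ nodes has its own degree parameter in each of $L$ layers. The probability tensor then has no low-rank representation, and in sparse layers the $NL$ degree parameters cannot be estimated. We show that they can nevertheless be removed. One convex program reweights the edges so that the data become close, in cut norm, to a low-rank tensor. An explicit index characterizes the degree patterns that bounded weights can remove. When this index is small, a constant multiple of $N+L$ edges suffices to recover the layer groups and the communities, with no restriction on sparsity ratios. Recovery takes polynomial time for arbitrary positive connection matrices when the local partitions are independent. A final test attains the optimal error exponent layer by layer. Lower bounds show that neither the order $N+L$ nor the exponent can be improved.

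## 1 Introduction

A multi-layer network records several kinds of relations on one set of nodes. When there are many layers, a first task is to sort them into groups with a common community structure, so that each group can be pooled. Much of the variation between layers has nothing to do with communities. In a trade network, products differ in how widely they are traded, economies differ in how much they trade, and each economy specializes in some products.

Models with latent layer groups were introduced by Stanley et al. (2016) and Jing et al. (2021). For two groups with edge probabilities of a common order, Lyu, Li and Xia (2023) found the optimal error exponent. Pensky (2025) allowed different connection matrices within a group, provided that its layers share a subspace. Wang, Li and Zhang (2026) gave each layer a sparsity parameter $\rho_l$ and removed it with the eigenvector ratios of Jin (2015). For $N\ge L$, their guarantee requires
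$$
\rho_{\max}/\rho_{\min}\ll \rho_{\min}LN/(\log^4N\,\log L). \tag{1.1}
$$
They asked how much heterogeneity layer clustering can tolerate, and left open the combination of layer sparsity with node degrees. All these guarantees rely on a common low-rank structure within each group.

Degree parameters that change from layer to layer have been studied for shared communities (Agterberg, Lubberts and Arroyo, 2025; Park and Arroyo, 2026; Dache et al., 2026). The spectral methods in the first two papers embed each layer separately. Agterberg et al. require logarithmic degrees in every layer, and give a lower bound as evidence that some per-layer condition is needed over their whole parameter class. We know of no guarantee for clustering layers that have their own degree parameters and bounded or vanishing average degree.

The difficulty is present even without noise. Suppose that a group has two communities and connection matrix $\left(\begin{smallmatrix}0.8&1\\1&0.8\end{smallmatrix}\right)$. Let the degree parameters of the two communities be proportional to $(2,1)$ in half of its layers and to $(1,2)$ in the other half. The sum of these layers then has constant expectation. Pooling erases the communities, and a single layer may be too sparse to reveal them.

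Our approach is to flatten the table of degrees, indexed by nodes and layers, before pooling. Exact flattening would fit noise, because most entries of this table are zero in sparse data. We therefore restrict the logarithms of the weights to a max-norm ball. The ingredients are matrix scaling (Sinkhorn, 1964), used for biclustering by Kluger et al. (2003), the max norm (Srebro and Shraibman, 2005), and the use of Grothendieck's inequality for sparse graphs (Guédon and Vershynin, 2016). The restriction to weights of low complexity is in the spirit of Trevisan, Tulsiani and Vadhan (2009).

The paper makes three contributions.

(1) We prove that this correction restores a low-rank tensor in which all layers of a group are proportional. Its error is governed by an index $h$ of the expected degrees, and a converse shows that $h$ must be small for any bounded reweighting to succeed. The index is small for arbitrary node effects and layer effects, for layer-specific hubs, and for layers on small but well-mixed sets of nodes.

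(2) We recover the layer groups and the communities from $O(N+L)$ edges. The algorithm runs in polynomial time under a non-cancellation condition, which holds automatically for independent local partitions and for positive semidefinite connection matrices.

(3) We determine the error exponent of an individual layer. It is the Chernoff information between that layer and the nearest degree-corrected member of another group. It does not depend on the other layers.

Section 2 presents the model and the method, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** For an array $X$, $|X|$ is the sum of its entries and $\|X\|_1$ is the sum of their absolute values. We write $X(S,T)$ for the sum over $S\times T$. For matrices of a given size, let
$$
\mathcal K=\{(\langle u_i,v_j\rangle)_{ij}:\|u_i\|_2\le1,\ \|v_j\|_2\le1\},\qquad \|H\|_*=\max_{f\in\mathcal K}\langle H,f\rangle ,
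$$
where the vectors have any dimension. Let $\|H\|_{\infty\to1}$ be the maximum of $s^\top Ht$ over sign vectors. The cut norm of a tensor with slices $Z_l$ is $\|Z\|_\square=\max\sum_lu_l\,s^\top Z_lt$, again over sign vectors. Its *degree table* is the matrix $(\sum_jZ_l(i,j))_{il}$. A *scaling* of a square matrix $B$ is a matrix $\operatorname{diag}(x)B\operatorname{diag}(x)$ with $x>0$.

## 2 Methodology

### 2.1 The Model and Its Low-Rank Representation

Layer $l$ belongs to group $g_l\in[M]$, where $M\ge2$. Group $m$ has local labels $z_i^{(m)}\in[K_m]$, all of which occur, and a symmetric matrix $B_0^{(m)}$ with entries in $[\beta,1]$, where $\beta>0$. The global label $z_i\in[K]$ indexes the distinct values of $(z_i^{(1)},\dots,z_i^{(M)})$, and $\mathcal C_a=\{i:z_i=a\}$. Let $B^{(m)}$ be the $K\times K$ matrix with $B^{(m)}(z_i,z_j)=B_0^{(m)}(z_i^{(m)},z_j^{(m)})$. Set
$$
P_l(i,j)=\theta_{il}\theta_{jl}\,B^{(g_l)}(z_i,z_j), \tag{2.1}
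$$
where the $\theta_{il}\ge0$ are unknown and all entries of $P_l$ are at most one. We observe symmetric matrices $A_l$ with zero diagonal. Their entries $A_l(i,j)\sim\operatorname{Bernoulli}(P_l(i,j))$, $i<j$, are independent. The case $\theta_{il}=\sqrt{\rho_l}$ is the model of Wang, Li and Zhang (2026).

Let $d_{il}=\sum_jP_l(i,j)$. Put $D_i=\sum_ld_{il}$, $n_l=\sum_id_{il}$ and $n=\sum_ln_l$, and assume that all $D_i$ and $n_l$ are positive. The expected number of edges is about $n/2$. Define
$$
G(i,l)=\frac{d_{il}}n,\qquad \mu_i=\frac{D_i}n,\qquad w_l=\frac{n_l}n,\qquad p_l(i)=\frac{d_{il}}{n_l}.
$$
Thus $G$ is the joint law of the node and the layer of a random edge end, and its marginals are $\mu$ and $w$. The volumes of the communities and of the groups are $\pi_a=\mu(\mathcal C_a)$ and $\pi_m'=w\{l:g_l=m\}$.

Let $\mathcal T_m$ be the set of scalings of $B^{(m)}$. Exactly one matrix $\Pi^{(m)}\in\mathcal T_m$ has row sums $\pi$ (Lemma A.1). With $\widetilde B^{(m)}(a,b)=\Pi^{(m)}(a,b)/(\pi_a\pi_b)$, define
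$$
Q_l(i,j)=w_l\,\mu_i\mu_j\,\widetilde B^{(g_l)}(z_i,z_j). \tag{2.2}
$$
The tensor $Q$ has Tucker rank at most $(K,K,M)$, and its degree table is $\mu\otimes w$. It is the target of the correction.

For $f\in\mathbb R^{N\times L}$ and a tensor $Z$, write
$$
Z^f_l(i,j)=Z_l(i,j)\,e^{f(i,l)+f(j,l)}.
$$
This reweighting maps (2.1) to a tensor of the same form, with the same labels and connection matrices. Only $\theta$ changes.

### 2.2 Degree-Corrected Tensor Clustering

Let $\bar A=A/|A|$ and $\bar P=P/n$. Let $\widehat\mu$ and $\widehat w$ be the marginals of the degree table of $\bar A$. Consider the convex function
$$
\Phi(f)=\tfrac12|\bar A^f|-\langle\widehat\mu\otimes\widehat w,f\rangle .
$$
Its gradient is the degree table of $\bar A^f$ minus $\widehat\mu\otimes\widehat w$.

By *weighted $k$-medoids* we mean choosing $k$ of the given points to minimize the weighted sum of distances to the nearest chosen point, and assigning each point accordingly. For tables $x$ and $y$, let
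$$
\mathsf D(x,y)=\tfrac12\sum_{a,b}\{x_{ab}\log(x_{ab}/y_{ab})-x_{ab}+y_{ab}\}.
$$

**Algorithm 1.** The inputs are $M$, $K$, the $K_m$, a radius $r\ge2$, a constant $R\ge K^2M\beta^{-2}$, and a fraction $\varepsilon\in(0,1)$.

1. *Correction.* Find $\widehat f\in r\mathcal K$ such that $\langle\nabla\Phi(\widehat f),\widehat f-f\rangle\le1$ for all $f\in r\mathcal K$. Put $\widetilde A=\bar A^{\widehat f}$.
2. *Communities.* Minimize $\sum_{i,j}\widehat\mu_i\widehat\mu_jY_{ij}^2-2\langle\sum_l\widetilde A_l,Y\rangle$ over $Y\in R\mathcal K$, to accuracy $1/r$. Apply $K$-medoids with weights $\widehat\mu$ to the rows of the solution, in the norm of $L^2(\widehat\mu)$. Call the clusters $\widehat{\mathcal C}_a$.
3. *Layer groups.* Form the tables $x_l=(\widetilde A_l(\widehat{\mathcal C}_a,\widehat{\mathcal C}_b))_{ab}/\widehat w_l$, with $x_l=0$ if $\widehat w_l=0$. Apply $M$-medoids with weights $\widehat w$ in the norm $\|\cdot\|_1$. This gives labels $\widetilde g_l$ and medoids $\widehat\Pi^{(m)}$. For the local communities, normalize the rows of $\widehat\Pi^{(m)}$ to sum to one and apply $K_m$-medoids with equal weights.
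4. *Refinement.* Put each edge in a training set with probability $\varepsilon$, independently, and run Steps 1–3 on the training set. Let $X_l$ be the table of the remaining entries of $A_l$, summed over the blocks $\widehat{\mathcal C}_a\times\widehat{\mathcal C}_b$. Let $\widehat g_l$ minimize over $m$, to accuracy one, the infimum of $\mathsf D(X_l,y)$ over scalings $y$ of $\widehat\Pi^{(m)}$.

For fixed $r$, $M$ and $K$, the algorithm runs in polynomial time. The Frank–Wolfe method completes Step 1 in $O(r^2e^{2r})$ iterations, each a semidefinite program (Jaggi, 2013, Theorem 2), and it also solves Step 2. The medoids are found by enumeration. Step 4 requires convex minimizations in $K$ variables. It is a generalized likelihood ratio test (Hoeffding, 1965), used in the familiar pattern of initialization followed by refinement (Gao et al., 2018; Lyu et al., 2023).

## 3 Theoretical Results

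### 3.1 Assumptions and Propositions

**Assumption 1.** No $B_0^{(m)}$ has two proportional rows, and the sets $\mathcal T_1,\dots,\mathcal T_M$ are distinct.

**Assumption 2.** There is $\alpha>0$ such that $\pi_a\ge\alpha$ and $\pi'_m\ge\alpha$ for all $a$ and $m$.

**Assumption 3.** There is $\gamma>0$ such that any two rows of $S=\sum_m\pi'_m\widetilde B^{(m)}$ differ by at least $\gamma$ in some entry.

Constants $c$ and $C$ depend only on the matrices $B^{(m)}$ and on $\alpha,\gamma,R$, unless stated otherwise. They never depend on $N$, $L$ or $\theta$.

**Proposition 3.1.** *Suppose that $\theta>0$ and that every $\mathcal C_a$ has at least three nodes. Under Assumption 1, the law of $A$ determines the layer groups and the local and global communities. If Assumption 1 fails, two groups or two local communities can be merged without changing this law.*

Assumption 2 balances total volumes and places no restriction on an individual node or layer. Assumption 3 is needed only for polynomial running time.

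**Proposition 3.2.** *Under Assumptions 1 and 2, Assumption 3 holds, with $\gamma$ depending only on the $B^{(m)}$ and $\alpha$, in each of the following cases:*

*(a) all $\prod_mK_m$ combinations of local labels occur;*

*(b) all $B^{(m)}$ are positive semidefinite.*

*For any matrices satisfying Assumption 1 and any $\pi$, the rows of $S$ are distinct for all $\pi'$ outside finitely many hyperplanes.*

Case (a) arises when different groups draw their local labels independently. It allows connection matrices of any signature.

We measure the heterogeneity of the degrees by
$$
h(r)=\min_{G'}\Big\{\frac1r\operatorname{KL}(G'\,\|\,G)+\|G'-\mu\otimes w\|_*\Big\}, \tag{3.1}
$$
where $G'$ ranges over probability distributions on $[N]\times[L]$. The index is small when a moderate change of measure makes the node and the layer of an edge end look independent.

**Proposition 3.3.**

*(a) We have $h(r)\le r^{-1}\operatorname{KL}(\mu\otimes w\,\|\,G)$. In particular, $h(r)\le r^{-1}\log\kappa$ if $p_l\ge\mu/\kappa$ for all $l$.*

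*(b) If $\theta_{il}=x_iy_l\xi_{il}$, with arbitrary $x,y>0$ and $\kappa^{-1}\le\xi_{il}\le\kappa$, then $h(r)\le8r^{-1}\log(\kappa/\beta)$.*

*(c) The index $h(r)$ is at most the second singular value of the matrix $(G(i,l)/\sqrt{\mu_iw_l})$.*

The divergence in (a) is the lautum information of Palomar and Verdú (2008). The condition $p_l\ge\mu/\kappa$ allows each layer to have its own hubs, of any size. Part (c) covers layers that each occupy a vanishing fraction of the nodes, provided that the incidence graph of nodes and layers is a good expander.

Some overlap between layers is unavoidable. Suppose that two groups have the same $B_0$, and that every layer lives on one of two disjoint sets of nodes. On one of the sets we can exchange the two local partitions, together with the two group labels of the layers there. The law of $A$ does not change.

The sampling noise enters through $\Delta=\|\bar A-\bar P\|_\square$. Let
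$$
\zeta=\frac1n\Big\{\sum_i\min(D_i,\sqrt{D_i})+\sum_l\min(n_l,\sqrt{n_l})\Big\}\le\sqrt{\frac Nn}+\sqrt{\frac Ln}.
$$

**Proposition 3.4.** *For $0<x\le1$, we have $\mathbb P(\Delta>C\zeta+4x)\le e^{-x^2n/36}$.*

### 3.2 Main Theorems

Put
$$
\delta=h(r)+r^{-1}\log r+e^{2r}\Delta .
$$
The first two theorems are deterministic. They hold for every nonzero, nonnegative input tensor with symmetric slices.

**Theorem 3.1 (Removal of the degree parameters).** *Suppose that Assumption 2 holds and $r\ge2$.*

*(a) Every $f\in r\mathcal K$ satisfies $\|\bar A^f-Q\|_\square\le C\{\|\nabla\Phi(f)\|_*+e^{2r}\Delta\}$.*

*(b) The output of Step 1 satisfies $\|\nabla\Phi(\widehat f)\|_*\le C\delta$, and hence*
$$
\|\widetilde A-Q\|_\square\le C\delta .
$$

*(c) Conversely, suppose that some weights $0\le\omega_{il}\le\Lambda$ bring the tensor $(\omega_{il}\omega_{jl}\bar P_l(i,j))$ within $\eta\le1/2$ of $Q$ in cut norm. Then $h(r)\le3\eta+r^{-1}\log(2\Lambda^2)$ for every $r$.*

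By (b) and (c), a family of degree patterns can be removed to any accuracy by bounded weights if and only if $h(r)\to0$ as $r\to\infty$, uniformly over the family. Part (a) makes no assumption on $h$, and $\|\nabla\Phi(\widehat f)\|_*$ is computable. The data therefore indicate whether the correction has succeeded.

Let $\mathcal M$ be the set of nodes misclassified in Step 2.

**Theorem 3.2 (Recovery of groups and communities).** *Suppose that Assumptions 1–3 hold and $\delta\le c$. After relabeling, Steps 1–3 satisfy*
$$
\mu(\mathcal M)+w\{l:\widetilde g_l\ne g_l\}+\max_m\|\widehat\Pi^{(m)}-\Pi^{(m)}\|_1\le C\sqrt\delta ,
$$
*and all local labels of the nodes outside $\mathcal M$ are correct. Without Assumption 3, the same conclusion holds for an exponential-time version of Step 2.*

Given $\eta>0$, suppose that $h(r)+r^{-1}\log r\le c\eta^2$. By Proposition 3.4, all these errors are then at most $\eta$ with probability $1-e^{-c_rn}$, as soon as
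$$
n\ge C_r(N+L).
$$
Here $c_r$ and $C_r$ also depend on $r$. The required number of edges is proportional to the number of labels, although the model has $NL$ further parameters.

Assumption 3 cannot simply be deleted from the polynomial-time statement. Lei, Zhang and Zhu (2024, Theorem 3.3 and Lemma 2.1) consider equally many assortative and disassortative layers on one bisection, for which $S$ is constant. Under the low-degree conjecture, consistent recovery in polynomial time fails there when $N\rho\sqrt L\le\frac12(\log N)^{-1.4}$. This regime includes cases with $\zeta\to0$.

We next consider individual layers. Let $\lambda_l=(P_l(\mathcal C_a,\mathcal C_b))_{ab}$ and define
$$
\mathsf C_t(\lambda,\lambda')=\tfrac12\sum_{a,b}\big\{(1-t)\lambda_{ab}+t\lambda'_{ab}-\lambda_{ab}^{1-t}(\lambda'_{ab})^t\big\},
$$
$$
J_l=\min_{m\ne g_l}\ \inf_{\lambda'\in\mathcal T_m}\ \max_{0\le t\le1}\mathsf C_t(\lambda_l,\lambda').
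$$
Call layer $l$ *$\kappa$-balanced* if $p_l(\mathcal C_a)\ge1/\kappa$ for all $a$. For such a layer, $J_l$ is of order $n_l$; see (A.3). In the next two theorems, constants may also depend on $\eta$ and $\kappa$.

**Theorem 3.3 (Error exponent of layer clustering).** *Suppose that Assumptions 1–3 hold, and fix $\eta\in(0,1)$ and $\kappa\ge1$. There are $\varepsilon,\delta_1>0$ with the following property. If $h(r)+r^{-1}\log r\le\delta_1$ and $n\ge C_r(N+L)$, then there is an event $\mathcal E$ of probability at least $1-e^{-c_rn}$ such that, after a common relabeling,*
$$
\mathbb P(\widehat g_l\ne g_l,\ \mathcal E)\le Ce^{-(1-\eta)J_l} \tag{3.2}
$$
*for every $\kappa$-balanced layer with $\operatorname{KL}(p_l\|\mu)\le\kappa$. The condition on $n$ may be replaced by $\zeta\le c_r$.*

*For the other $\kappa$-balanced layers, (3.2) holds with $\mathcal E$ replaced by an event $\mathcal E_l$. On $\mathcal E$, the layers for which $\mathcal E_l$ fails have total weight at most $\eta$.*

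**Corollary 3.1.** *Suppose that Assumptions 1–3 hold and $\theta_{il}=x_iy_l\xi_{il}$, with arbitrary $x,y>0$ and $\kappa^{-1}\le\xi_{il}\le\kappa$. For suitable constants $r$ and $\varepsilon$, if $n\ge C(N+L)$, then the expected proportion of misclustered layers is at most*
$$
\frac CL\sum_{l=1}^Le^{-(1-\eta)J_l}+e^{-cn}.
$$
*All layers are recovered with probability tending to one if $\sum_le^{-(1-\eta)J_l}\to0$.*

The case $\xi\equiv1$ is the extension left open by Wang, Li and Zhang (2026). In their own model, with fixed connection matrices satisfying our assumptions, consistency follows from
$$
N\sum_l\rho_l\ge C\qquad\text{and}\qquad N^2\rho_l\to\infty\ \text{ for all but }o(L)\text{ layers}.
$$
In contrast to (1.1), there is no sparsity ratio, logarithmic factor, eigengap condition or restriction on $L/N$. The last theorem shows that these requirements and the exponent are sharp.

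**Theorem 3.4 (Lower bounds).** *Suppose that Assumption 1 holds, and fix $\eta\in(0,1)$.*

*(a) Let layer $l$ be $\kappa$-balanced, with $\max_{i,j}P_l(i,j)\le c$. There is a second parameter value that changes only $g_l$ and the $\theta_{il}$, $i\in[N]$, each of the latter by a factor in $[1/C,C]$, with the following property. For every test between the two values, the sum of the two error probabilities is at least $C^{-1}e^{-(1+\eta)J_l}$.*

*(b) Let all $z_i$ and $g_l$ be independent and uniform. Let $P_l(i,j)=\rho_l\widetilde B^{(g_l)}(z_i,z_j)$, where $\widetilde B^{(m)}$ is computed for uniform $\pi$. There is $c_0>0$, depending only on the $B^{(m)}$, such that if $N\sum_l\rho_l\le c_0$, then every estimator satisfies*
$$
\mathbb P\big(\text{a proportion at least }1/M+\eta\text{ of the layers is correct, up to relabeling}\big)\le3\sqrt{M!}\,e^{-\eta^2L}.
$$

Part (a) is a two-point local minimax bound in the sense of Cai and Low (2015). It applies even to an oracle that knows the communities, the connection matrices and all other layers. It also shows that a layer needs a diverging number of edges to be classified consistently. Part (b) shows that order $N$ edges are necessary for every choice of the connection matrices.

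## 4 Conclusion

Degree heterogeneity across nodes and layers can be removed without being estimated. The index $h$ describes when bounded weights can do this. When it is small, a number of edges proportional to the number of labels suffices for clustering, and a polynomial-time procedure attains the oracle exponent under Assumption 3.

The results have limits. The connection matrices are fixed and positive, the numbers of groups and communities are known, and the constants are not optimized. Groups that differ only in their degrees count as one group in this model. Finally, we have shown that a small index is necessary for the correction, but not that it is necessary for every method of layer clustering.

## Appendix: Proofs

### A.1 Preliminaries

Write $\theta_l=(\theta_{il})_i$. We have $\beta|\theta_l|^2\le n_l\le|\theta_l|^2$, $d_{il}\le\theta_{il}|\theta_l|$ and $\theta_{il}^2\le1/\beta$. It follows that
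$$
P_l(i,j)\ge\beta^2n_l\,p_l(i)p_l(j),\qquad \operatorname{tr}P_l\le\beta^{-1}\min(n_l,\sqrt{n_l}). \tag{A.1}
$$
The degree table of a tensor $Z$, and the matrix $\sum_lZ_l$, both have $\infty\to1$ norm at most $\|Z\|_\square$. In particular, $\|\widehat\mu-\mu\|_1\le\Delta$ and $\|\widehat w-w\|_1\le\Delta$.

We use Grothendieck's inequality in the form $\|H\|_{\infty\to1}\le\|H\|_*\le2\|H\|_{\infty\to1}$ (Krivine, 1979). By duality, $\mathcal K$ is contained in twice the convex hull of the sign matrices of rank one.

**Lemma A.1.** *Let $B$ be symmetric with entries in $[\beta,1]$, and let $\pi$ be a probability vector with entries at least $\alpha$. Exactly one scaling $\Pi$ of $B$ has row sums $\pi$. It is continuous in $\pi$, and $\Pi(a,b)\le\beta^{-2}\pi_a\pi_b$. Every $T=\operatorname{diag}(x)B\operatorname{diag}(x)$ with $x\ge0$ satisfies $\|T-\Pi\|_1\le C\|T\mathbf 1-\pi\|_1$.*

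*Proof.* Let $\varphi(s)=\frac12\sum_{a,b}B(a,b)e^{s_a+s_b}$. Its gradient is the vector of row sums of the scaling with $x=e^s$, and its Hessian is positive definite. For $d>0$, the function $\varphi(s)-\langle d,s\rangle$ is coercive, since it is at least $\sum_a(\beta e^{2s_a}/2-d_as_a)$. Hence $\nabla\varphi$ is a diffeomorphism onto $(0,\infty)^K$, and its inverse is Lipschitz on $[\alpha/2,2]^K$.

This gives existence, uniqueness and continuity, and the last claim when $\|T\mathbf 1-\pi\|_1\le\alpha/2$. Otherwise use $\|T-\Pi\|_1\le2+\|T\mathbf 1-\pi\|_1$.

Finally, write $\Pi(a,b)=\pi_a\pi_by_ay_bB(a,b)$ and $\bar y=\sum_a\pi_ay_a$. The row sums give $y_a\le1/(\beta\bar y)$, and $|\Pi|=1$ gives $\bar y\ge1$. ∎

The admissible $\pi$ form a compact set. Under Assumption 1, the matrices $\Pi^{(m)}$ are therefore separated by a constant. So are the normalized rows of $\Pi^{(m)}$ that belong to different local communities.

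**Lemma A.2.** *If $f\in r\mathcal K$, then $\|Z^f\|_\square\le4e^{2r}\|Z\|_\square$ for every tensor $Z$.*

*Proof.* The set $\mathcal K$ is compact and convex and contains the all-ones matrix. It is closed under entrywise products, as one sees by tensoring the vectors. The exponential series shows that $(e^{f(i,l)})\in e^r\mathcal K$. This matrix is therefore $2e^r$ times a convex combination of sign matrices $(x_iy_l)$.

Consequently $Z^f$ is $4e^{2r}$ times a convex combination of tensors $(Z_l(i,j)\,x_ix'_jy_ly'_l)$. Each of them has the same cut norm as $Z$. ∎

**Lemma A.3.** *Let points $x_j$ of a normed space have weights $\omega_j$ summing to one and labels $\phi(j)\in[k]$. Suppose that each label has weight at least $\alpha'$, and that $y_1,\dots,y_k$ are at mutual distances at least $s$. Put $E=\sum_j\omega_j\|x_j-y_{\phi(j)}\|$. If $E<\alpha's/12$, then after relabeling each weighted medoid is within $3E/\alpha'$ of its center, and the misassigned weight is at most $4E/s$.*

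*Proof.* Choosing in each class the point nearest to its center costs at most $2E$. Hence the weighted average distance from $y_{\phi(j)}$ to the optimal medoids is at most $3E$. Every center thus has a medoid within $3E/\alpha'<s/4$, and these medoids are distinct. A point within $s/4$ of its center is assigned correctly. Markov's inequality finishes the proof. ∎

### A.2 Proofs of the Propositions

**Proposition 3.1.** Every community is represented outside any pair of nodes $\{i,i'\}$. Hence rows $i$ and $i'$ of $P_l$ are proportional outside these two columns exactly when $z_i^{(g_l)}=z_{i'}^{(g_l)}$. This determines the local partition of each layer, and so the global partition.

For $a\neq b$ and distinct nodes $i,i'\in\mathcal C_a$ and $j,j'\in\mathcal C_b$,
$$
\frac{P_l(i,j)P_l(i',j')}{P_l(i,i')P_l(j,j')}=\frac{B^{(g_l)}(a,b)^2}{B^{(g_l)}(a,a)B^{(g_l)}(b,b)}. \tag{A.2}
$$
Two positive symmetric matrices are scalings of each other exactly when all these cross-ratios agree. The groups are therefore determined. If Assumption 1 fails, the factors of proportionality can be absorbed into $\theta$. ∎

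**Proposition 3.2.** Fix $a\ne b$. Every row of $\widetilde B^{(m)}$ has $\pi$-average one. Thus rows $a$ and $b$ are equal if $a$ and $b$ have the same local label in group $m$, and are not proportional otherwise. The second case occurs for at least one $m$. This proves the claim about hyperplanes.

In case (a), the ratio $\widetilde B^{(m)}(a,k)/\widetilde B^{(m)}(b,k)$ depends on $k$ only through its $m$th local label. Its maximum is at least one, and exceeds one if the two rows differ. Since all combinations of local labels occur, a single $k$ attains the maximum for every $m$. Hence $S(a,k)>S(b,k)$.

In case (b), put $v=e_a-e_b$. Each $v^\top\widetilde B^{(m)}v$ is nonnegative, and it vanishes only if $\widetilde B^{(m)}v=0$. Hence $v^\top Sv>0$.

In both cases the rows of $S$ are distinct for all $(\pi,\pi')$ in a compact set. Continuity gives a uniform $\gamma$. ∎

**Proposition 3.3.** For (a), take $G'=\mu\otimes w$. In (b), $G(i,l)$ equals a constant times $x_iy_l^2$ times a factor in $[\beta\kappa^{-2},\kappa^2]$. Hence $G(i,l)/(\mu_iw_l)$ lies between $(\beta/\kappa)^8$ and $(\kappa/\beta)^8$, and (a) applies.

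For (c), take $G'=G$ and let $\sigma$ be the second singular value. Apply the spectral bound to each coordinate of the vectors $u_i,v_l$ and then use Cauchy–Schwarz. This gives
$$
\sum_{i,l}\{G(i,l)-\mu_iw_l\}\langle u_i,v_l\rangle\le\sigma\Big(\sum_i\mu_i\|u_i\|^2\Big)^{1/2}\Big(\sum_lw_l\|v_l\|^2\Big)^{1/2}\le\sigma.\qquad∎
$$

**Proposition 3.4.** The argument is a three-way version of a bound of Gittens and Tropp (2009). For $e=(i,j,l)$ with $i<j$, write $A_e$ and $p_e$ for the edge indicator and its mean. Let $V$ be the maximum of $\sum_e(A_e-p_e)s_it_ju_l$ over sign vectors.

By symmetrization, $\mathbb EV$ is at most $2\sqrt{\pi/2}$ times the expected maximum of $\sum_e\xi_eA_es_it_ju_l$, where the $\xi_e$ are independent standard Gaussians. For signs,
$$
(stu-s't'u')^2\le(s-s')^2+(t-t')^2+(u-u')^2 .
$$
Given $A$, the increments of this process are therefore dominated by those of $\sum_eA_e(\xi_es_i+\xi_e't_j+\xi_e''u_l)$. By the Sudakov–Fernique inequality,
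$$
\mathbb EV\le2\,\mathbb E\Big\{2\sum_i\sqrt{\text{total degree of }i}+\sum_l\sqrt{\text{number of edges in }l}\Big\}\le4n\zeta .
$$
The last step uses $\mathbb E\sqrt X\le\min(\mathbb EX,\sqrt{\mathbb EX})$ for a nonnegative integer variable $X$.

For a supremum of sums of independent centered terms bounded by one, Klein and Rio (2005, Theorem 1.1) give
$$
\mathbb P(V\ge\mathbb EV+y)\le\exp\{-y^2/(2v+3y)\},
$$
where $v$ is $2\mathbb EV$ plus the largest variance of a sum. Here $v\le16n+n/2$, because $\zeta\le2$. Take $y=xn$. It remains to note that $\Delta\le2\|A-P\|_\square/n$, and that $\|A-P\|_\square\le2V+n\zeta/\beta$ by (A.1). ∎

### A.3 Proof of Theorem 3.1

**(a)** Let $F$ be the degree table of $\bar P^f$, and put $E=\|F-\mu\otimes w\|_{\infty\to1}$. By Lemma A.2,
$$
\|\bar A^f-\bar P^f\|_\square\le4e^{2r}\Delta,\qquad E\le\|\nabla\Phi(f)\|_*+4e^{2r}\Delta+2\Delta .
$$
It suffices to prove that $\|\bar P^f-Q\|_\square\le CE$.

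The tensor $\bar P^f$ has the form (2.1). Its table $T_l=(\bar P^f_l(\mathcal C_a,\mathcal C_b))_{ab}$ therefore equals $\operatorname{diag}(x)B^{(g_l)}\operatorname{diag}(x)$ for some $x\ge0$, and has row sums $F(\mathcal C_a,l)$. Lemma A.1, applied to $T_l/w_l$, gives
$$
\sum_l\|T_l-w_l\Pi^{(g_l)}\|_1\le C\sum_a\sum_l|F(\mathcal C_a,l)-w_l\pi_a|\le CKE .
$$

Fix sign vectors $s$ and $t$. Let $s_l(a)$ be the average of $s$ over $\mathcal C_a$ with weights $F(\cdot,l)$, or zero if these weights vanish. Let $\bar s(a)$ be its average with weights $\mu$. Define $t_l$ and $\bar t$ in the same way. Within a community, $F(i,l)$ is proportional to $\theta_{il}e^{f(i,l)}$. Hence
$$
s^\top\bar P^f_lt=\sum_{a,b}T_l(a,b)s_l(a)t_l(b),\qquad s^\top Q_lt=w_l\sum_{a,b}\Pi^{(g_l)}(a,b)\bar s(a)\bar t(b).
$$
The two quantities differ by at most
$$
\|T_l-w_l\Pi^{(g_l)}\|_1+\sum_aw_l\pi_a\{|s_l(a)-\bar s(a)|+|t_l(a)-\bar t(a)|\}.
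$$
Since $|s_l(a)|\le1$,
$$
w_l\pi_a|s_l(a)-\bar s(a)|\le|w_l\pi_a-F(\mathcal C_a,l)|+\Big|\sum_{i\in\mathcal C_a}\{F(i,l)-\mu_iw_l\}s_i\Big|.
$$
The right side sums over $l$ to at most $2E$, and the same holds for $t$. This proves (a).

**(b)** Write $f=\widehat f$ and $\nabla=\nabla\Phi(f)$. The stopping rule gives $\langle\nabla,f\rangle+r\|\nabla\|_*\le1$. Put $U=f(i,l)+f(j,l)$. By symmetry of the slices and the inequality $Ue^U\ge-1$,
$$
\langle\nabla,f\rangle=\tfrac12\sum_{i,j,l}\bar A_l(i,j)\,Ue^U-\langle\widehat\mu\otimes\widehat w,f\rangle\ge-\tfrac12-\langle\widehat\mu\otimes\widehat w,f\rangle .
$$
Therefore
$$
r\|\nabla\|_*\le2+\langle\widehat\mu\otimes\widehat w,f\rangle\le2+2r\Delta+\langle\mu\otimes w,f\rangle .
$$
The first inequality shows that $\|\nabla\|_*\le2$, so we may assume $e^{2r}\Delta\le1$.

By convexity, $\Phi(f)\le\Phi(0)+\langle\nabla,f\rangle\le3/2$. Thus $|\bar A^f|\le2r+3$, and $|\bar P^f|\le2r+7$ by Lemma A.2. On the other hand, (A.1) and Jensen's inequality give
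$$
|\bar P^f|\ge\beta^2\sum_lw_l\Big(\sum_ip_l(i)e^{f(i,l)}\Big)^2\ge\beta^2\langle G,e^f\rangle^2 .
$$
Hence $\log\langle G,e^f\rangle\le C\log r$.

Let $G'$ attain the minimum in (3.1). The entropy inequality $\langle G',f\rangle\le\operatorname{KL}(G'\|G)+\log\langle G,e^f\rangle$ yields
$$
\langle\mu\otimes w,f\rangle\le\langle G',f\rangle+r\|G'-\mu\otimes w\|_*\le rh(r)+C\log r .
$$
Substituting this bound proves (b).

**(c)** The degree table $F$ of the reweighted tensor satisfies $F\le\Lambda^2G$ and $\|F-\mu\otimes w\|_{\infty\to1}\le\eta$. In particular, $|F|\in[1-\eta,1+\eta]$. Take $G'=F/|F|$. Then $G'\le2\Lambda^2G$ and $\|G'-\mu\otimes w\|_*\le3\eta$. ∎

### A.4 Proof of Theorem 3.2

Let $Y^*_{ij}=S(z_i,z_j)$. The entries of $S$ are at most $\beta^{-2}$, so $Y^*\in\sqrt K\beta^{-2}\mathcal K\subset R\mathcal K$. Since $\sum_lQ_l(i,j)=\mu_i\mu_jY^*_{ij}$, Theorem 3.1 shows that the matrix
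$$
H_{ij}=\sum_l\widetilde A_l(i,j)-\widehat\mu_i\widehat\mu_jY^*_{ij}
$$
satisfies $\|H\|_*\le C\delta$. Comparing the objective of Step 2 at its output $\widehat Y$ and at $Y^*$ gives
$$
\sum_{i,j}\widehat\mu_i\widehat\mu_j(\widehat Y_{ij}-Y^*_{ij})^2\le2\langle H,\widehat Y-Y^*\rangle+1/r\le C\delta .
$$
For small $\delta$, every community has $\widehat\mu$-mass at least $\alpha/2$. Distinct rows of $Y^*$ are then at distance at least $\gamma\sqrt{\alpha/2}$. Cauchy–Schwarz and Lemma A.3 give $\mu(\mathcal M)\le C\sqrt\delta$.

The matrix $Q_l$ has row sums $w_l\mu_i$, so pairs with an endpoint in $\mathcal M$ carry mass at most $2w_l\mu(\mathcal M)$. Consequently,
$$
\sum_l\widehat w_l\|x_l-\Pi^{(g_l)}\|_1\le K^2\|\widetilde A-Q\|_\square+4\mu(\mathcal M)+\Delta\le C\sqrt\delta .
$$
Lemma A.3 gives the bounds for $\widetilde g$ and $\widehat\Pi^{(m)}$. Apply the lemma once more to the $K$ normalized rows of $\widehat\Pi^{(m)}$. For small $\delta$, the misassigned weight is below $1/K$, so no row is misassigned. This proves the claim about local labels.

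Without Assumption 3, replace Step 2 as follows. Minimize
$$
\sum_{i,j,l}\widehat\mu_i\widehat\mu_j\widehat w_lY_l(i,j)^2-2\langle\widetilde A,Y\rangle
$$
over $R$ times the convex hull of the sign tensors of rank one. Then cluster the slices $(Y_l(i,j))_{j,l}$ in $L^2(\widehat\mu\otimes\widehat w)$. The tensor $Y_l^*(i,j)=\widetilde B^{(g_l)}(z_i,z_j)$ is feasible, being a combination of $K^2M$ indicators of boxes with coefficients at most $\beta^{-2}$. Its slices for distinct communities are separated by Assumptions 1 and 2. The preceding argument applies with $\|\cdot\|_\square$ in place of $\|\cdot\|_*$. ∎

### A.5 Proofs of Theorem 3.3 and Corollary 3.1

Fix a $\kappa$-balanced layer and write $\lambda=\lambda_l$. By (A.1), all entries of $\lambda$ are at least $\beta^2n_l/\kappa^2$. We first show that
$$
cn_l\le J_l\le n_l/2. \tag{A.3}
$$
The upper bound follows by letting $\lambda'\to0$. For the lower bound, note that $\mathsf C_{1/2}(\lambda,\lambda')=\frac14\sum_{a,b}(\lambda_{ab}^{1/2}-{\lambda'_{ab}}^{1/2})^2$. If this is a small multiple of $n_l$, then $\lambda'$ has nearly the same cross-ratios (A.2) as $\lambda$. Assumption 1 excludes this for $\lambda'\in\mathcal T_m$ with $m\ne g_l$.

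We may assume that $n_l$ exceeds a large constant, since (3.2) is trivial otherwise. We choose constants in the order $\tau,\tau_1,\varepsilon,\delta_1$, each small in terms of the preceding ones.

**The training stage.** The training tensor $A'$ follows (2.1) with $P$ replaced by $\varepsilon P$. It has the same $G$ and $h$, and its value of $\zeta$ is at most $\zeta/\sqrt\varepsilon$. By Proposition 3.4 and Theorem 3.2, there is an event $\mathcal E$, determined by $A'$ and of probability at least $1-e^{-c_rn}$, on which the following hold after relabeling:

- Each $\widehat\Pi^{(m)}$ is entrywise within a factor $e^{\pm\tau}$ of $\Pi^{(m)}$.
- $\mu(\mathcal M)\le\min\{\eta\tau_1,\ e^{-(\kappa+1)/\tau_1}\}$.

Let $\mathcal E_l=\mathcal E\cap\{p_l(\mathcal M)\le\tau_1\}$. Since $\sum_lw_lp_l(\mathcal M)=\mu(\mathcal M)$, on $\mathcal E$ the layers for which $\mathcal E_l$ fails have weight at most $\eta$. Data processing gives
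$$
p_l(\mathcal M)\log\{1/\mu(\mathcal M)\}\le\operatorname{KL}(p_l\|\mu)+\log2 .
$$
Hence $\mathcal E_l=\mathcal E$ when $\operatorname{KL}(p_l\|\mu)\le\kappa$. It remains to bound $\mathbb P(\widehat g_l\ne g_l,\mathcal E_l)$.

Layer $l$ has more than $\tau_1n_l$ training edges with probability at most $(e\varepsilon/\tau_1)^{\tau_1n_l}\le e^{-n_l}\le e^{-J_l}$. Condition on a value of $A'$ in $\mathcal E_l$ for which this does not happen. The remaining edge indicators are independent, with means
$$
p''_e=(1-A'_e)\frac{(1-\varepsilon)p_e}{1-\varepsilon p_e},\qquad0\le p_e-p''_e\le\varepsilon p_e+A'_e .
$$
Let $\lambda''$ be the conditional mean of $X=X_l$. Then $|\lambda''|\le n_l$, and
$$
\|\lambda''-\lambda\|_1\le(6\tau_1+\varepsilon)n_l+\sqrt{n_l}/\beta .
$$
Thus $\lambda''$ is entrywise within a factor $e^{\pm\tau}$ of $\lambda$.

**An error forces a large deviation.** Let $\ell_m=\inf_{y\in\mathcal T_m}\mathsf D(X,y)$. Let $\widehat\ell_m$ be the same infimum over scalings of $\widehat\Pi^{(m)}$. For $X\neq0$, both infima can be restricted to $|y|=|X|$. Such tables in the two families correspond to each other within factors $e^{\pm2\tau}$. Hence $|\widehat\ell_m-\ell_m|\le\tau|X|$, which also holds for $X=0$.

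If $\widehat g_l=m\ne g_l$, then, because $\lambda\in\mathcal T_{g_l}$,
$$
\ell_m\le\mathsf D(X,\lambda)+2\tau|X|+1 .
$$
For every positive table $\lambda'$ and every $t\in[0,1]$,
$$
(1-t)\mathsf D(X,\lambda)+t\mathsf D(X,\lambda')=\mathsf D\big(X,\lambda^{1-t}(\lambda')^t\big)+\mathsf C_t(\lambda,\lambda').
$$
It follows that $J_l\le\max\{\mathsf D(X,\lambda),\ell_m\}$. We also have
$$
\mathsf D(X,\lambda)\le\mathsf D(X,\lambda'')+\tfrac\tau2(|X|+n_l),\qquad|X|\le2\mathsf D(X,\lambda'')+2n_l .
$$
The second bound follows from $x\le\{x\log(x/y)-x+y\}+(e-1)y$. Combining these inequalities, an error implies
$$
J_l\le(1+5\tau)\,\mathsf D(X,\lambda'')+6\tau n_l+1. \tag{A.4}
$$

**The probability of the deviation.** The counts $X_{ab}$ for $a<b$, and $X_{aa}/2$, are independent sums of independent Bernoulli variables. The divergence $\mathsf D(X,\lambda'')$ is the sum of their Poisson rate functions. By the two Chernoff bounds, each summand exceeds $u$ with probability at most $2e^{-u}$. Therefore
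$$
\mathbb E\big[e^{(1-\tau)\mathsf D(X,\lambda'')}\,\big|\,A'\big]\le(2/\tau)^{K^2}.
$$
Markov's inequality, (A.3) and (A.4) bound the conditional error probability by $Ce^{-(1-C'\tau)J_l}$, where $C'$ does not depend on $\tau$. Taking $\tau\le\eta/C'$ proves the theorem.

In Corollary 3.1, the proof of Proposition 3.3(b) shows that all ratios $p_l(i)/\mu_i$ are bounded above and below. Every layer thus meets the conditions for (3.2) with a larger constant $\kappa$, and $h(r)\le C/r$. Fix a large $r$ and sum (3.2) over the layers. ∎

### A.6 Proof of Theorem 3.4

**(a)** Fix a small $\tau>0$. Choose $m\ne g_l$ and $u\in(0,\infty)^K$ such that the layer with label $m$ and parameters $u_{z_i}\theta_{il}$ has a table $\lambda'$ satisfying
$$
\max_t\mathsf C_t(\lambda_l,\lambda')\le J_l+\tau n_l .
$$
The bound for $t=1/2$ gives $|\lambda'|\le Cn_l$. Since the layer is balanced, $u\le C$.

Replace each $u_a$ by $\max(u_a,\tau)$. This increases the entries of $\lambda'$ by at most $C\tau n_l$, and so increases every $\mathsf C_t$ by at most $C\tau n_l$. The ratios $p'_e/p_e$ of the new and old edge probabilities are now constant on blocks and lie in $[c\tau^2,C]$.

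Let $\mathbb P$ and $\mathbb P'$ be the two laws of the layer, and put $\bar p=\max_{i,j}P_l(i,j)$ and $\mathsf A_t=\sum\mathbb P^{1-t}(\mathbb P')^t$. For small $\bar p$, expanding each Bernoulli factor gives
$$
-\log\mathsf A_t\le\mathsf C_t(\lambda_l,\lambda')+C\bar pn_l .
$$
Take the $t$ that minimizes $\mathsf A_t$, and let $\mathbb P_t$ be the product law proportional to $\mathbb P^{1-t}(\mathbb P')^t$. Under $\mathbb P_t$, the log-likelihood ratio $W$ has mean zero and variance at most $C_\tau n_l$. The sum of the error probabilities of any test is at least
$$
\sum\min(\mathbb P,\mathbb P')\ge\mathsf A_t\,\mathbb E_te^{-|W|}\ge\mathsf A_t\,e^{-\sqrt{C_\tau n_l}} .
$$
By (A.3), this is at least $C^{-1}e^{-(1+\eta)J_l}$ when $\tau$ and $\bar p$ are small enough.

**(b)** Put $H^{(m)}=\widetilde B^{(m)}-\mathbf 1\mathbf 1^\top$, a matrix with zero row and column sums. Let $\mathbb P_g$ be the law of $A$ given $g$. Let $\mathbb Q$ be the law with independent $\operatorname{Bernoulli}(\rho_l)$ edges. For independent label vectors $z$ and $z'$,
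$$
1+\chi^2(\mathbb P_g\|\mathbb Q)\le\mathbb E\exp\Big\{\sum_l\frac{\rho_l}{1-\rho_l}\sum_{i<j}H^{(g_l)}(z_i,z_j)H^{(g_l)}(z'_i,z'_j)\Big\}.
$$
Let $Y_{ab}=\#\{i:z_i=a,\ z_i'=b\}-N/K^2$. Because of the zero row sums, the inner sum is at most $C(N+\sum_{a,b}Y_{ab}^2)$. Hoeffding's inequality gives $\mathbb Ee^{Y_{ab}^2/N}\le3$. For small $c_0$, Hölder's inequality therefore yields $1+\chi^2(\mathbb P_g\|\mathbb Q)\le9$ for every $g$.

If $A\sim\mathbb Q$ is independent of $g$, then the event in the theorem has probability at most $M!\,e^{-2\eta^2L}$, by Hoeffding's inequality and a union bound over relabelings. The Cauchy–Schwarz inequality transfers this bound to the true joint law and gives the claim. ∎

## References

Agterberg, J., Lubberts, Z. and Arroyo, J. (2025). Joint spectral clustering in multilayer degree-corrected stochastic blockmodels. arXiv:2212.05053.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statistica Sinica* 25.

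Dache, A., Rustin, M., Vandaele, A. and Gillis, N. (2026). Degree-corrected joint matrix factorization for multilayer community detection. arXiv:2610.01361.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2018). Community detection in degree-corrected block models. *Annals of Statistics* 46.

Gittens, A. and Tropp, J. A. (2009). Error bounds for random matrix approximation schemes. arXiv:0911.4108.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields* 165.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics* 36.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.

Jin, J. (2015). Fast community detection by SCORE. *Annals of Statistics* 43.

Jing, B.-Y., Li, T., Lyu, Z. and Xia, D. (2021). Community detection on mixture multilayer networks via regularized tensor decomposition. *Annals of Statistics* 49.

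Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Annals of Probability* 33.

Kluger, Y., Basri, R., Chang, J. T. and Gerstein, M. (2003). Spectral biclustering of microarray data: coclustering genes and conditions. *Genome Research* 13.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics* 31.

Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Annals of Statistics* 52. Numbering as in arXiv:2311.07773.

Lyu, Z., Li, T. and Xia, D. (2023). Optimal clustering of multi-layer networks under mixture block models. arXiv:2311.15598.

Palomar, D. P. and Verdú, S. (2008). Lautum information. *IEEE Transactions on Information Theory* 54.

Park, T. and Arroyo, J. (2026). Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545.

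Pensky, M. (2025). Perfect clustering in extremely sparse multilayer networks with groupwise subspace structure. arXiv:2507.19423.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics* 35.

Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. *COLT*.

Stanley, N., Shai, S., Taylor, D. and Mucha, P. J. (2016). Clustering network layers with the strata multilayer stochastic block model. *IEEE Transactions on Network Science and Engineering* 3.

Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *IEEE Conference on Computational Complexity*.

Wang, X., Li, G. and Zhang, W. (2026). Sparsity-corrected tensor clustering for multi-layer networks. arXiv:2610.22859.
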